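# A Short Proof of Exact Identification of Corrupted Data via $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Shin and Xiu locate corrupted samples by fitting a function to all the data and splitting the absolute residuals into two groups by $k$-means clustering. Their main theorem gives conditions under which one group is exactly the corrupted set. In this paper, we give a short and self-contained proof. An optimal cluster must be nested with the corrupted set, and two nested clusters can be compared by one identity involving three means. The proof keeps the original constants and needs only a subfamily of the original hypotheses. The printed statement requires three corrections, concerning the case labels, the normalization of the objective, and ties. Examples show that each is necessary.

**AMS subject classifications:** 62H30, 41A10, 65D15

**Key words:** Data corruption, $k$-means clustering, exact recovery, Ward's formula.

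## 1 Introduction

A few grossly wrong samples can spoil a regression. Methods such as $\ell_1$ minimization limit their effect on the fit [3, 7], but one often also wants to know which samples are wrong, without knowing how many there are. Hou, Shin and Xiu [5] proposed to apply $k$-means clustering, with $k=2$, to the absolute residuals of the fit. Their main result [5, Theorem 4.1] gives deterministic conditions for exact identification.

The only earlier proof we know is the original one [5, Appendix A]. It compares the corrupted set with an arbitrary competing set, which leads to a quadratic inequality in four partial sums. It then factors the discriminant, excludes one branch of solutions, and maximizes over the signs of the approximation errors in three regimes. This takes several pages.

In this paper, we compare the corrupted set only with an *optimal* cluster. The two sets turn out to be nested, so they divide the data into three consecutive blocks. It remains to decide whether the middle block is cheaper to merge upward or downward. There are two cases, and each takes one chain of inequalities.

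Both tools are classical, and we prove them where they are used. The contiguity of optimal clusters on a line goes back to Fisher [4], and the cost of merging two clusters is the basis of Ward's method [8]. Merging costs for three groups on a line are compared in [1, Appendix C], in an example where Ward's method fails. Bodmann and George [2] study 2-means for two touching spheres by first reducing to threshold partitions. Li and Cao [6] give deterministic recovery conditions in terms of cluster radius, separation and balance. Our contribution is the observation that the conditions of [5], with their exact constants, come directly from the three-block comparison.

Section 2 fixes notation and Section 3 outlines the argument. Section 4 states the theorem and relates it to the printed version, and Section 5 gives the examples that force the corrections. The proof is in Appendix A.

## 2 Setup and preliminary

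Write $[m]=\{1,\dots,m\}$, $S^c=[m]\setminus S$, and
$$N_u=\sqrt{u(m-u)}\le \frac m2,\qquad 0\le u\le m .$$

### 2.1 Function approximation with corrupted data

The data are $y=f+e\in\mathbb R^m$, where $f$ is the clean vector and the corruption $e$ has support $\Lambda$ of size $s$. An approximation scheme with model matrix $A$ returns coefficients $c^*$. Which scheme is used plays no role below. The approximation errors and absolute residuals are
$$a=f-Ac^*,\qquad r_i=|(y-Ac^*)_i|=|e_i+a_i| .$$
Let $a_{\min},a_{\max}$ be the extreme values of $|a_i|$ over $[m]$, and let $|e|_{\min},|e|_{\max}$ be those of $|e_i|$ over $\Lambda$. For nonempty $S\subset[m]$, put
$$\mu_S=\frac1{|S|}\sum_{i\in S}r_i,\qquad E_S=\frac1{|S|}\sum_{i\in S}|e_i| .$$
The triangle inequality gives
$$\big|r_i-|e_i|\big|\le |a_i|\le a_{\max},\qquad\text{hence}\qquad |\mu_S-E_S|\le a_{\max}. \tag{2.1}$$
In particular, $0\le r_j\le a_{\max}$ for $j\notin\Lambda$.

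### 2.2 $k$-means clustering

The 2-means objective is
$$\mathcal O(S)=\mathcal F(S)+\mathcal F(S^c),\qquad \mathcal F(S)=\sum_{i\in S}(r_i-\mu_S)^2,\qquad \mathcal F(\emptyset)=0. \tag{2.2}$$
The method reports the smaller part $\mathcal I^*$ of a partition minimizing $\mathcal O$. If both parts have size $m/2$, we take the one with the larger mean.

For nonempty $S$ and any $z\in\mathbb R$, expanding the square gives
$$\sum_{i\in S}(r_i-z)^2=\mathcal F(S)+|S|(\mu_S-z)^2. \tag{2.3}$$
Apply this to disjoint nonempty sets $S$ and $T$ with $z=\mu_{S\cup T}$, and add. The result is Ward's formula
$$\mathcal F(S\cup T)=\mathcal F(S)+\mathcal F(T)+\frac{|S|\,|T|}{|S|+|T|}(\mu_S-\mu_T)^2. \tag{2.4}$$

## 3 Proposed approach

The proof has two steps.

- **Step 1: Nesting.** The hypotheses put every corrupted residual above every clean one. The upper cluster $\Omega$ of an optimal partition also consists of the largest residuals. Hence one of $\Omega$ and $\Lambda$ contains the other.

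- **Step 2: Comparison.** Formula (2.4) expresses $\mathcal O(\Omega)-\mathcal O(\Lambda)$ through three block means. One hypothesis deals with $\Omega\supsetneq\Lambda$, and the other with $\Omega\subsetneq\Lambda$.

## 4 Theoretical results

**Assumption 4.1.** The number of corruptions satisfies $0<s\le\lfloor m/2\rfloor$.

As in [5], let
$$\alpha_u=\frac{m-u}{m-s-u}\left(\frac{N_s}{N_u}-1\right).$$

**Theorem 4.1.** *Let Assumption 4.1 hold, and suppose that*
$$\frac{\|e\|_1}{s}>\left(2+\frac{m}{2\sqrt{s(m-s)}}\right)a_{\max}. \tag{4.1}$$
*Suppose also that every nonempty $\Omega\subsetneq\Lambda$ with $\mu_\Omega\ge\mu_{\Lambda^c}$ satisfies*
$$\sum_{i\in\Lambda\setminus\Omega}|e_i|\ \ge\ \alpha_u\sum_{i\in\Omega}|e_i|+2(s-u)a_{\max},\qquad u=|\Omega|. \tag{4.2}$$
*Then $\Lambda$ minimizes $\mathcal O$. If $a_{\min}<a_{\max}$, or if the inequalities (4.2) are strict, then $\{\Lambda,\Lambda^c\}$ is the only optimal partition and $\mathcal I^*=\Lambda$.*

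*Proof.* See Appendix A. □

Both hypotheses are simpler in terms of means. Condition (4.1) reads
$$N_s(E_\Lambda-2a_{\max})>\frac m2\,a_{\max}. \tag{4.1$'$}$$
Since $N_s^2-N_u^2=(s-u)(m-s-u)$, we have $u\alpha_u=(s-u)N_u/(N_u+N_s)$ for $0<u<s$. Dividing (4.2) by $s-u$ therefore gives the equivalent form
$$E_{\Lambda\setminus\Omega}-2a_{\max}\ \ge\ \frac{N_u}{N_u+N_s}\,E_\Omega. \tag{4.2$'$}$$

We now compare this with [5, Theorem 4.1]. That theorem assumes Assumption 4.1, the bound $a_{\max}<|e|_{\min}$, and (4.1). In addition, for every $\Omega\subset[m]$ with $u=|\Omega|\le\lfloor m/2\rfloor$ and $t=|\Omega\cap\Lambda|\ge1$, it imposes one of the inequalities
$$\sum_{i\in\Lambda\setminus\Omega}|e_i|\ge\alpha_u\sum_{i\in\Lambda\cap\Omega}|e_i|+\mathcal C\,a_{\max}, \tag{C}$$
$$\sum_{i\in\Lambda\setminus\Omega}|e_i|\ge-\tilde\alpha_u\sum_{i\in\Lambda\cap\Omega}|e_i|+\mathcal H\,a_{\max}, \tag{H}$$
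according to the sign of $\mu_\Omega-\mu_{\Lambda^c}$. Here $1-a_{\min}/a_{\max}\le c_a\le1$, and
$$\tilde\alpha_u=\frac{m-u}{m-s-u}\left(\frac{N_s}{N_u}+1\right),\qquad \beta_u=\sqrt{\frac{s(m-u)}{u(m-s)}},\qquad \mathcal H=2(s-t+t\tilde\alpha_u)+(u-t)\beta_uc_a,$$
$$\mathcal C=\begin{cases}2(s-t),&u<s,\\ 2(s-t+t|\alpha_u|)+\big[(u-t)\beta_u-(s-t)\big]c_a,&u\ge s.\end{cases}$$

Read literally, the printed statement is false, as Section 5 shows. Three corrections are needed, and each brings it into agreement with the argument in [5, Appendix A].

1. **Case labels.** Inequality (C) belongs to the case $\mu_\Omega\ge\mu_{\Lambda^c}$, and (H) to the case $\mu_\Omega<\mu_{\Lambda^c}$. They are derived this way in [5, (A.10), (A.8)], but the labels are interchanged in [5, (4.3)].
2. **Objective.** The proof in [5] treats the standard objective (2.2). The display [5, (3.1)] divides each $\mathcal F$ by the size of its cluster, and these divisions must be dropped.
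3. **Ties.** The proof in [5] aims at the weak inequality $\mathcal O(\Lambda)\le\mathcal O(\Omega)$, and equality can occur for a different partition. Theorem 4.1 confines this to the case where all $|a_i|$ coincide and one of the conditions (4.2) is an equality.

For $\Omega\subsetneq\Lambda$ we have $t=u<s$, so (C) is exactly (4.2). Thus Theorem 4.1 contains the corrected [5, Theorem 4.1] with the same constants. It also shows that (H) can be dropped entirely, as can (C) for every $\Omega$ that is not a proper subset of $\Lambda$.

The simplified criterion of [5] follows at once.

**Corollary 4.1.** *Let Assumption 4.1 and (4.1) hold, and suppose that*
$$|e|_{\min}\ge2a_{\max}+\theta\,|e|_{\max},\qquad \theta=\frac{N_{s-1}}{N_{s-1}+N_s}<\frac12. \tag{4.3}$$
*Then $\Lambda$ minimizes $\mathcal O$. If $a_{\min}<a_{\max}$, or if the lower bound on $|e|_{\min}$ is strict, then $\mathcal I^*=\Lambda$.*

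*Proof.* The function $N_u$ is strictly increasing on $[0,m/2]$, so $N_u/(N_u+N_s)\le\theta<1/2$ for $u\le s-1$. Since $E_{\Lambda\setminus\Omega}\ge|e|_{\min}$ and $E_\Omega\le|e|_{\max}$, condition (4.3) implies (4.2$'$), and strictness is preserved. □

In [5, Theorem 4.2], the term $\theta|e|_{\max}=(s-1)\alpha_{s-1}|e|_{\max}$ appears in a maximum with two other terms. The corollary shows that those two are unnecessary.

## 5 Numerical examples

One family of examples, which can be checked by hand, shows that each correction is needed. Take $m=10$, $\Lambda=\{1,2\}$, $0<b\le4$, and
$$f=(1,-1,1,\dots,1)^T,\qquad e=(7,\,b+2,\,0,\dots,0)^T,\qquad A=(0,\dots,0,1,-1)^T.$$
Since $A^Ty=0$, least squares gives $c^*=0$. Hence
$$r=(8,\,b+1,\,1,\dots,1)^T,\qquad a_{\min}=a_{\max}=1,$$
and we may take $c_a=0$. We have $a_{\max}<|e|_{\min}$, and (4.1) holds because $(9+b)/2>13/4$. Every nonempty $\Omega$ satisfies $\mu_\Omega\ge1=\mu_{\Lambda^c}$.

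Inequality (H) becomes
$$\sum_{i\in\Lambda\setminus\Omega}(|e_i|-2)+\tilde\alpha_u\sum_{i\in\Lambda\cap\Omega}(|e_i|-2)\ge0,$$
which always holds. For $2\le u\le5$ we have $\alpha_u\le0$, and (C) is the same inequality with $|\alpha_u|$ in place of $\tilde\alpha_u$. Finally, $\alpha_1=3/7$, so (C) holds for $\Omega=\{2\}$, and it holds for $\Omega=\{1\}$ exactly when $b\ge3$.

Let $\widetilde{\mathcal O}(S)=\mathcal F(S)/|S|+\mathcal F(S^c)/|S^c|$ be the objective printed in [5, (3.1)]. Direct computation gives the following values.

| $b$ | $\mathcal O(\Lambda)=\frac{(7-b)^2}{2}$ | $\mathcal O(\{1\})=\frac{8b^2}{9}$ | $\widetilde{\mathcal O}(\Lambda)$ | $\widetilde{\mathcal O}(\{1\})$ |
|---|---|---|---|---|
| $1$ | $18$ | $8/9$ | $9$ | $8/81$ |
| $4$ | $9/2$ | $128/9$ | $9/4$ | $128/81$ |
| $3$ | $8$ | $8$ | $4$ | $8/9$ |

- For $b=1$, the printed case labels require only (H), which holds. Yet $\Lambda$ minimizes neither objective.
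- For $b=4$, both (C) and (H) hold for every admissible $\Omega$. Yet $\Lambda$ does not minimize $\widetilde{\mathcal O}$.
- For $b=3$, both (C) and (H) again hold, and $\Lambda$ minimizes $\mathcal O$ by Theorem 4.1. But $\{1\}$ does too.

## 6 Summary

We proved the exact identification theorem of Hou, Shin and Xiu, in its corrected form, from an exchange argument and Ward's formula. The proof shows what each remaining hypothesis does. Condition (4.1) keeps clean samples out of the upper cluster, and condition (4.2) keeps corrupted samples in it.

## A Proof of Theorem 4.1

*Proof.* **Step 1: Nesting.** We first show that $|e|_{\min}>2a_{\max}$. By (4.1) we have $E_\Lambda>2a_{\max}$, which settles the case $s=1$. If $s>1$, let $S$ be $\Lambda$ with one index of smallest $|e_i|$ removed. Then $E_S\ge E_\Lambda>2a_{\max}$, so $\mu_S>a_{\max}\ge\mu_{\Lambda^c}$ by (2.1). Thus (4.2$'$) applies to $S$ and gives $|e|_{\min}-2a_{\max}>0$. By (2.1) again,
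$$r_i>a_{\max}\ge r_j\qquad\text{for all } i\in\Lambda,\ j\notin\Lambda. \tag{A.1}$$

Let $\Omega$ be any minimizer of $\mathcal O$ over all subsets of $[m]$. Since $\mu_\Lambda>\mu_{\Lambda^c}$, formula (2.4) gives $\mathcal O(\Omega)\le\mathcal O(\Lambda)<\mathcal F([m])$. So $\Omega$ and $\Omega^c$ are nonempty and, by (2.4), have different means. Label them so that $\mu_\Omega>\mu_{\Omega^c}$. Then
$$r_i\ge r_j\qquad\text{for all } i\in\Omega,\ j\notin\Omega. \tag{A.2}$$
Otherwise, exchanging $i$ and $j$ with the two centers held fixed would change the sum of squares by $2(r_i-r_j)(\mu_\Omega-\mu_{\Omega^c})<0$, and by (2.3) recomputing the centers could not increase it.

Indices $i\in\Lambda\setminus\Omega$ and $j\in\Omega\setminus\Lambda$ would satisfy $r_i>r_j\ge r_i$, by (A.1) and (A.2). Hence one of $\Lambda$ and $\Omega$ contains the other.

**Step 2: Comparison.** Suppose $\Omega\ne\Lambda$, and let $u=|\Omega|$. Partition $[m]$ into nonempty blocks $P,Q,R$ so that the smaller of $\Lambda,\Omega$ is $P$ and the larger is $P\cup Q$. Put $p=|P|$ and $q=|P\cup Q|$. Applying (2.4) to $P\cup Q$ and to $Q\cup R$ gives
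$$\begin{aligned}
\mathcal O(P\cup Q)-\mathcal O(P)&=\frac{p(q-p)}{q}(\mu_P-\mu_Q)^2-\frac{(q-p)(m-q)}{m-p}(\mu_Q-\mu_R)^2\\
&=\frac{q-p}{q(m-p)}\Big[N_p^2(\mu_P-\mu_Q)^2-N_q^2(\mu_Q-\mu_R)^2\Big].
\end{aligned}$$
By (A.1) and (A.2) we have $\mu_P\ge\mu_Q\ge\mu_R$. So this difference has the same sign as
$$D=N_p(\mu_P-\mu_Q)-N_q(\mu_Q-\mu_R).$$

*Case 1: $\Lambda\subsetneq\Omega$.* Here $P=\Lambda$, $p=s$, $q=u$, and $\mu_Q,\mu_R\in[0,a_{\max}]$. By (2.1) and (4.1$'$),
$$D\ \ge\ N_s(E_\Lambda-2a_{\max})-\frac m2\,a_{\max}\ >\ 0 .$$
Thus $\mathcal O(\Omega)>\mathcal O(\Lambda)$, which is impossible.

*Case 2: $\Omega\subsetneq\Lambda$.* Here $P=\Omega$, $Q=\Lambda\setminus\Omega$, $R=\Lambda^c$, $p=u$ and $q=s$. Since $\mu_P\ge\mu_R$, condition (4.2$'$) applies to $\Omega$. Together with (2.1), it gives
$$\begin{aligned}
D&=N_u\mu_P+N_s\mu_R-(N_u+N_s)\mu_Q\\
&\le N_u(E_P+a_{\max})+N_sa_{\max}-(N_u+N_s)(E_Q-a_{\max})\\
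&=N_uE_P-(N_u+N_s)(E_Q-2a_{\max})\ \le\ 0 .
\end{aligned} \tag{A.3}$$
Thus $\mathcal O(\Lambda)\le\mathcal O(\Omega)$.

So whether or not $\Omega=\Lambda$, the set $\Lambda$ minimizes $\mathcal O$.

Finally, if $\Omega\ne\Lambda$, we are in Case 2 with $D=0$, and both inequalities in (A.3) are equalities. By (2.1), the first forces $\big|r_i-|e_i|\big|=a_{\max}$ for every $i\in[m]$, so $a_{\min}=a_{\max}$. The second is equality in (4.2). If either of these is excluded, then $\Omega=\Lambda$, and the optimal partition is unique. Since $s\le m/2$ and $\mu_\Lambda>\mu_{\Lambda^c}$, we then have $\mathcal I^*=\Lambda$. □
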